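# One Forward, One Backward: Dimension-Free Full-Rank Fine-Tuning via Low-Rank Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient fine-tuning methods observe only part of the gradient, and their convergence bounds pay for this with a power of the model dimension. For an $m\times n$ weight matrix, the guarantee for the hybrid method LMAO is of order $\sqrt{mn/T}$. We give a method that needs fewer assumptions and no more passes per iteration, and whose rate has no dimension factor. With memory of the order of a LoRA adapter, it bounds the expected squared Schatten-$p$ norm of the full gradient by $O(1/\sqrt T)$ for every $p>6$, including the spectral norm. There is no logarithmic loss, and the rate is optimal even among methods that see full gradients. The same output satisfies a Frobenius bound with $\min(m,n)/r$ in place of $mn$, where $r$ is the adapter rank. With unrestricted workspace, we determine the dimension-free complexity for every finite $p>2$, $p\ne4$, up to a constant depending only on $p$. Its dependence on the accuracy is $\varepsilon^{-\max\{4,\,2p/(p-2)\}}$. At $p=4$ our bounds match up to a squared logarithm. At $p=2$ no dimension-free bound exists.

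## 1 Introduction

Low-Rank Adaptation (LoRA; Hu et al., 2022) saves memory by differentiating with respect to two thin matrices. MeZO (Malladi et al., 2023) saves memory by estimating gradients from loss values. Zhang et al. (2026) combine the two in LMAO, which spends three forward passes and one rank-$r$ backward pass per iteration. Their main result, Theorem 4.9, bounds the expected squared gradient norm after $T$ iterations. With one perturbation per iteration, its step-size conditions make that bound at least of order

$$
\frac{mn\,\beta L\Delta}{T}+\Delta\sqrt{\frac{mn\,\alpha L}{T}}. \tag{1}
$$

Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\alpha,\beta$ are the expected-smoothness constants of the base weights. This is the rate of the zeroth-order step alone, so the guarantee gains nothing from the backward pass.

Take $m\le n$. Random-subspace methods reduce the factor $mn$ to $m/r$, which still grows with the model. In this paper we ask which guarantees on the full gradient are possible with no such factor. We measure the gradient in the Schatten norm $\|\cdot\|_p$, the $\ell_p$ norm of the singular values. We prove three results.

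1. **The full fine-tuning rate with LoRA memory.** For $6<p\le\infty$, a new method reaches the optimal $T^{-1/2}$ rate with a constant independent of $m$ and $n$, even when $r=1$. Its output also satisfies the random-subspace bound in the Frobenius norm (Corollary 4.10).

2. **The dimension-free complexity.** Let the gradient variance be at most $\sigma^2$. For finite $p>2$, $p\neq4$, and small $\varepsilon$, the number of iterations needed for $\mathbb E\|\nabla f\|_p^2\le\varepsilon^2$, in the worst case over all dimensions, is
$$
\Theta_p\!\left(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac1r\Big(1+\frac{\sigma^2}{L\Delta}\Big)\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{\frac p{p-2}}\right)
$$
(Theorems 4.9 and 4.11). For fixed $\sigma>0$, low-rank passes therefore match full gradients as $\varepsilon\to0$ when $p>4$, and are polynomially worse when $p<4$.

3. **The change of norm is necessary.** In the Frobenius norm, no method with LMAO's access to the loss has a dimension-free guarantee (Theorem 4.11).

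## 2 Related work

**Hybrid and Zeroth-Order Fine-Tuning.** Ma et al. (2026) analyze a method close to LMAO under generalized smoothness and random reshuffling. Their step size for the base weights still shrinks with the number of those weights. Xia and Yuan (2026) prove that $\Omega(d\varepsilon^{-4})$ stochastic function values are necessary in dimension $d$, so the dimension in (1) is intrinsic to a zeroth-order update.

**Low-Rank and Subspace Fine-Tuning.** Mu and Klabjan (2026) and Wang et al. (2026) analyze LoRA without smoothness in the factors. They freeze the base weights and bound the factor gradients, which can vanish while the full gradient is large. The closest guarantees on the full gradient are those of Malinovsky et al. (2024) for chains of random adapters, and of He et al. (2025) for random projections and large-batch GaLore (Zhao et al., 2024). These depend polynomially on the ratio of dimension to rank. Our updates project a minibatch gradient, as large-batch GaLore does. Our row step and its Frobenius bound are the standard random-subspace argument and are not new.

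**Matrix–Vector Algorithms and Lower Bounds.** We use randomized subspace iteration (Halko et al., 2011), ridge regression as a soft spectral projection (Frostig et al., 2016), and the behavior of conjugate gradients with outlying eigenvalues (Axelsson and Lindskog, 1986). Bakshi et al. (2022) obtain a related cube-root trade-off for Schatten-norm low-rank approximation. Standard guarantees for a leading singular vector lose a logarithm of the dimension (Musco and Musco, 2015). We avoid that loss by making progress at whichever scale of the spectrum is easy to reach. Our first hard instance adapts the zero-chain method of Carmon et al. (2020) and its probabilistic version due to Arjevani et al. (2023). We prove it in full because our model allows loss values and reuse of samples.

## 3 Methodology

### 3.1 Preliminaries

**Queries.** Let $f(X)=\mathbb E_\zeta F(X;\zeta)$ on $\mathbb R^{m\times n}$, with $1\le r\le m\le n$. The adapted loss is $\mathcal L(W;A,B;\zeta)=F(W+BA;\zeta)$, where $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. The LoRA scaling constant is absorbed into $B$.

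A *query* has the budget of one LMAO iteration. It selects a fresh or previously used sample $\zeta$. It then obtains $(\nabla_A\mathcal L,\nabla_B\mathcal L)$ at one point and the loss at up to three points, all chosen adaptively.

**Backward passes as products.** At $B=0$ we have $\nabla_B\mathcal L=\nabla F(W;\zeta)A^\top$. At $A=0$ we have $\nabla_A\mathcal L=B^\top\nabla F(W;\zeta)$. Let $H$ be the average gradient of $N$ samples at $W=X$. Then $N$ queries multiply $H$ or $H^\top$ by any $r$ vectors, without forming $H$. Our method uses only these products. It replays the minibatch for each product, for example from a seed, and does not need the two extra forward passes.

### 3.2 Multiscale Low-Rank Descent

Fix $2<p<\infty$. Put $q=\lceil p\rceil$, $\mathcal K=\{1,2,4,\dots\}$ and $M=HH^\top$. Every update is applied in place and has the form

$$
X^+=X-\tfrac1L\,QH,\qquad 0\preceq Q\preceq I. \tag{2}
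$$

A step at level $k\in\mathcal K$ targets gradients with about $k$ comparable singular values. We give two variants of this step.

**Block step.** Draw a standard Gaussian $\Omega\in\mathbb R^{m\times(2k+2)}$. Let $Q$ be the orthogonal projector onto the range of $M^q\Omega$. This needs $O(k(m+n))$ memory.

**Vector step.** Let $\ell_k=10+\log_2k$, and draw independent standard Gaussians $g,g'\in\mathbb R^m$.

1. Set $\rho=\|M^qg'\|^{1/q}$. If $\rho=0$, take $Q=0$ and stop. Otherwise draw $\lambda$ uniformly from $\{2^{-j}\rho:0\le j<\ell_k\}$.
2. Set $\Gamma=I+M/\lambda$ and $v_0=(M/\lambda)^qg$. For $i=1,\dots,q$, obtain $v_i$ by $\lceil10qk^{1/3}\ell_k\rceil$ conjugate gradient iterations on $\Gamma v=v_{i-1}$, started at zero. Let $y_i=v_{i-1}-\Gamma v_i$.
3. If $\sum_i\|y_i\|\le2^{-q-3}$, *accept* $u=v_q$ and take $Q=uu^\top/(k+\|u\|^2)$. Otherwise take $Q=0$.

This step needs $O(m+n)$ memory. The vector $u$ is spread over about $k$ singular directions, so the update picks up only an $O(1/k)$ share of the minibatch noise.

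**Row step (level 0).** Let $Q$ project onto $r$ coordinates chosen uniformly without replacement.

**Schedule.** Choose a Schatten accuracy $\varepsilon$ with $0<\varepsilon^2\le L\Delta$, and a Frobenius accuracy $\varepsilon_F\in(0,\infty]$. The choice $\varepsilon_F=\infty$ switches off the row step. With the constants of Assumptions 4.1 and 4.2 below, define

$$
K=\frac{L\Delta}{\varepsilon^2},\quad K_F=\frac{L\Delta}{\varepsilon_F^2},\quad \kappa=K^{\frac p{p-2}},\quad V=\sigma^2+\alpha\Delta+\beta\min\{L\Delta,\varepsilon_F^2\},\quad \nu=\frac V{L\Delta}.
$$

The two variants use the following weights.

| Variant | $\mu_k$ | $\ell_k$ | $D_k$ |
|---|---|---|---|
| Block | $1$ | $1$ | $\lceil k/r\rceil$ |
| Vector | $k$ | $10+\log_2k$ | $k^{4/3}\ell_k$ |

In either variant, a level-$k$ step on $N$ samples costs $O_p(ND_k/\mu_k)$ queries. For $k\in\mathcal K$ with $k\le\kappa$, set

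$$
w_k=k^{2/p-1},\quad S=\sum_{k\in\mathcal K,\,k\le\kappa}w_k\ell_k\sqrt{D_k},\quad R_k=Kw_k\mu_k\ell_k,\quad N_k=1+\Big\lfloor\frac{10VS}{\varepsilon^2\sqrt{D_k}}\Big\rfloor .
$$

For the row step, set $R_0=4mK_F/r$ and $N_0=1+\lfloor4V/\varepsilon_F^2\rfloor$.

**Algorithm 1** Multiscale Low-Rank Descent

1. Set $R=\lceil R_0+\sum_{k\in\mathcal K,\,k\le\kappa}R_k\rceil$. Draw $\tau$ uniformly from $\{0,\dots,R-1\}$.
2. For $t=0,\dots,\tau-1$:
   - Select level $k$ with probability $R_k/R$. With the remaining probability, set $X_{t+1}=X_t$.
   - If level $k$ was selected, draw $N_k$ fresh samples and apply its step at $X_t$ to get $X_{t+1}$.
3. Return $\widehat X=X_\tau$.

## 4 Theory

We study the minimization of $f$ from a given point $X_0$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

**Assumption 4.1 (Smoothness).** *The gradient of $f$ is $L$-Lipschitz in the Frobenius norm. For some number $f^*$, we have $f\ge f^*$ and $f(X_0)-f^*\le\Delta$.*

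**Assumption 4.2 (Noise).** *For all $X$, we have $\mathbb E\nabla F(X;\zeta)=\nabla f(X)$ and*
$$
\mathbb E\|\nabla F(X;\zeta)-\nabla f(X)\|_F^2\le\sigma^2+2\alpha(f(X)-f^*)+\beta\|\nabla f(X)\|_F^2 .
$$

For the adapted loss, setting $A=B=0$ in the assumptions of Zhang et al. (2026) gives these conditions with $\sigma=0$. We drop their two Lipschitz conditions on the adapters. Global smoothness in the factors generally fails even when $f$ is smooth (Malinovsky et al., 2024).

Write $G=\nabla f(X)$ and $\Xi=H-G$.

**Lemma 4.3 (Descent lemma).** *The update (2) satisfies*
$$
L\big(f(X)-f(X^+)\big)\ge\tfrac12\langle G,QG\rangle-\tfrac12\langle\Xi,Q\Xi\rangle\ge\tfrac14\langle H,QH\rangle-\langle\Xi,Q\Xi\rangle .
$$

**Part of the spectrum.** Let $s_1(G)\ge s_2(G)\ge\cdots$ be the singular values, padded with zeros. Let $\psi(x)=\max\{x,x^{1/p}\}$.

**Definition 4.4.** *A level $k\in\mathcal K$ is* exposed *for $G$ if $s_j(G)^2\le\psi(k/j)\,s_k(G)^2$ for all $j\in\mathcal K$. The set of exposed levels is $\mathcal E(G)$.*

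At an exposed level, the later singular values decay fast enough for $q$ multiplications by $M$ to suppress them. The next two lemmas show that exposed levels control the Schatten norm and survive noise.

**Lemma 4.5.** *For every matrix $G$, $\ \|G\|_p^2\le C\sum_{k\in\mathcal E(G)}k^{2/p}s_k(G)^2$.*

**Lemma 4.6.** *Let $k\in\mathcal E(G)$, $s=s_k(G)>0$ and $\|\Xi\|_F^2\le ks^2/8$. Then the numbers $x_j=s_j(H)^2$ satisfy*
$$
x_j\ge s^2/4\ \ (j\le\lceil k/2\rceil),\qquad x_j\le9s^2\psi(k/j)\ \ (j\ge1),\qquad\sum_{j>k}x_j^{2q}\le k(9s^2)^{2q}.
$$

**Part of the updates.** In the next two lemmas, $X$ and the minibatch are fixed. The expectation is over the internal randomness of the step.

**Lemma 4.7 (Block step).** *At level $k$,*
$$
L\,\mathbb E[f(X)-f(X^+)]\ge c\,k\,s_k(G)^2\,\mathbf 1\{k\in\mathcal E(G)\}-5\|\Xi\|_F^2 .
$$

**Lemma 4.8 (Vector step).** *At level $k$,*
$$
L\,\mathbb E[f(X)-f(X^+)]\ge\frac c{\ell_k}\,s_k(G)^2\,\mathbf 1\{k\in\mathcal E(G)\}-\frac5k\|\Xi\|_F^2 .
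$$

**Multiscale Optimization.** Combining the levels gives our main theorem.

**Theorem 4.9.** *Let $2<p<\infty$. Under Assumptions 4.1 and 4.2, either variant of Algorithm 1 satisfies*
$$
\mathbb E\|\nabla f(\widehat X)\|_p^2\le C\varepsilon^2\qquad\text{and}\qquad\mathbb E\|\nabla f(\widehat X)\|_F^2\le274\,\varepsilon_F^2 .
$$
*The expected number of queries is at most $C\,T_p+\frac{4m}rK_F(1+V/\varepsilon_F^2)$, where $T_p$ does not depend on $m$ or $n$.*

*(a) The vector variant uses $O(r(m+n))$ memory beyond the weights and the passes themselves, and*
$$
T_p=\nu K^2+(1+\nu)\,\kappa^{4/3}\log^5(2K).
$$

*(b) For the block variant with $p\neq4$,*
$$
T_p=K+\nu K^2+(1+\nu)\,\kappa/r .
$$
*For $p=4$, the last term is multiplied by $\log^2(2K)$.*

When $p>6$, the quantity $\kappa^{4/3}$ is a power of $K$ below $K^2$, and the logarithms are absorbed.

**Corollary 4.10.** *Let $6<p\le\infty$, $T\ge1$ and $V_0=\sigma^2+\alpha\Delta$. With $O(r(m+n))$ extra memory and at most $T$ queries in expectation, one can find a single point $\widehat X$ such that*
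$$
\mathbb E\|\nabla f(\widehat X)\|_p^2\le C\sqrt{\frac{L\Delta\,\big(V_0+(1+\beta)L\Delta\big)}{T}}, \tag{3}
$$
$$
\mathbb E\|\nabla f(\widehat X)\|_F^2\le C\left(\frac mr\cdot\frac{(1+\beta)L\Delta}{T}+\sqrt{\frac mr\cdot\frac{L\Delta V_0}{T}}\right). \tag{4}
$$

Under the assumptions of LMAO, the right side of (3) is $C\Delta\sqrt{L(\alpha+(1+\beta)L)/T}$, to be compared with (1). At $W=\widehat X$ and $A=B=0$, the left side of (4) is exactly the joint gradient norm that LMAO's theorem bounds. If $\nabla f(\widehat X)$ has stable rank at most $\varrho$, meaning $\|\nabla f\|_F^2\le\varrho\|\nabla f\|_\infty^2$, then (3) also gives a dimension-free Frobenius bound with an extra factor $\varrho$. The method does not need to know $\varrho$.

**Optimality.** The following bounds apply to every randomized method, with any amount of memory. They cover LMAO in particular.

**Theorem 4.11.** *Let $2\le p\le\infty$, let $\nu_0=V_0/(L\Delta)$, and let $K$ exceed a universal constant. Suppose a method attains $\mathbb E\|\nabla f(\widehat X)\|_p^2\le\varepsilon^2$ with at most $T$ expected queries on every $m\times n$ instance satisfying Assumptions 4.1 and 4.2.*

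*(a) If $m$ is large enough in terms of $K$ and $\nu_0$, then $T\ge c(K+\nu_0K^2)$. This holds even if queries return full gradients.*

*(b) If $2<p<\infty$ and $m\ge\kappa$, then $T\ge c(1+\nu_0)\kappa/r$.*

*(c) If $p=2$, then $T\ge c(1+\nu_0)m/r$.*

Suppose $\beta=0$, or more generally $\beta L\Delta=O(V_0)$, and take $\varepsilon_F=\infty$. For finite $p\ne4$, parts (a) and (b) then match Theorem 4.9(b) in all of $L,\Delta,\sigma,\alpha,r,\varepsilon$. For $p>6$ and fixed $V_0>0$, part (a) matches Theorem 4.9(a) as $\varepsilon\to0$. If also $V_0\ge L\Delta$, it shows that (3) is optimal up to a constant for large $T$, including in the spectral norm.

## 5 Conclusion

The backward pass that LMAO already performs is enough to control the full gradient at the rate of full fine-tuning. Dimension-free guarantees exist exactly for Schatten exponents $p>2$, and the full-gradient rate becomes attainable above $p=4$. For $p>6$ it is attainable with LoRA memory.

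These guarantees concern a new update rule, not the original LMAO iterates. The rule replays minibatches, uses known problem constants and assumes exact arithmetic. The constants in our proofs are large and grow exponentially with $p$, and we report no experiments. Two questions remain open: the logarithmic gap at $p=4$, and the optimal complexity with LoRA memory for $2<p\le6$.

# Appendix

## A Convergence Analysis

### A.1 Standard Facts

We use three classical facts.

- Assumption 4.1 implies $\|\nabla f\|_F^2\le2L(f-f^*)$.
- Weyl's inequality states $s_{i+j-1}(Y+Z)\le s_i(Y)+s_j(Z)$. Also, $s_j(Z)^2\le\|Z\|_F^2/j$.
- Let $P$ be any polynomial of degree at most $t$ with $P(0)=1$. After $t$ conjugate gradient iterations for $\Gamma\succ0$, the error in the $\Gamma$-norm is at most $\max_{z\in\operatorname{spec}\Gamma}|P(z)|$ times the initial error. A scaled Chebyshev polynomial achieves $|P|\le2e^{-2t/\sqrt b}$ on $[1,b]$.

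We also need a small-ball bound. If $w$ is a Gaussian vector with any mean, whose covariance has trace $t>0$, then

$$
\Pr\big(\|w\|^2\le t/64\big)<1/4. \tag{5}
$$

To see this, let $t_i$ be the covariance eigenvalues. For $\theta>0$,
$$
\mathbb Ee^{-\theta\|w\|^2}\le\prod_i(1+2\theta t_i)^{-1/2}\le(2\theta t)^{-1/2}.
$$
Markov's inequality with $\theta=32/t$ bounds the probability in (5) by $\sqrt e/8$.

### A.2 Proof of Lemma 4.3

Smoothness and $Q^2\preceq Q$ give
$$
L(f(X)-f(X^+))\ge\langle G,QH\rangle-\tfrac12\langle H,QH\rangle=\tfrac12\langle G,QG\rangle-\tfrac12\langle\Xi,Q\Xi\rangle .
$$
The second inequality follows from $\langle H,QH\rangle\le2\langle G,QG\rangle+2\langle\Xi,Q\Xi\rangle$. ∎

### A.3 Proof of Lemma 4.5

Write $s_j=s_j(G)$. For $j\in\mathcal K$, choose $k\in\mathcal K$ maximizing $s_k^2/\psi(j/k)$. Since $\psi(xy)\le\psi(x)\psi(y)$, every $i\in\mathcal K$ satisfies
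$$
s_i^2\le s_k^2\,\frac{\psi(j/i)}{\psi(j/k)}\le s_k^2\,\psi(k/i).
$$
So $k$ is exposed. The first inequality with $i=j$ gives $s_j^2\le s_k^2/\psi(j/k)$. Hence
$$
\|G\|_p^2\le\Big(\sum_{j\in\mathcal K}js_j^p\Big)^{2/p}\le\sum_{j\in\mathcal K}j^{2/p}s_j^2\le\sum_{k\in\mathcal E(G)}k^{2/p}s_k^2\sum_{j\in\mathcal K}\frac{(j/k)^{2/p}}{\psi(j/k)} .
$$
The inner sum is at most $\sum_{i\ge0}2^{-i(1-2/p)}+\sum_{i\ge1}2^{-i/p}$, which is finite for $2<p<\infty$. ∎

### A.4 Proof of Lemma 4.6

Let $h=\lceil k/2\rceil$. Then $2h-1\le k$ and $s_h(\Xi)^2\le s^2/4$. Weyl's inequality gives $s\le s_{2h-1}(G)\le s_h(H)+s/2$, which proves the first claim.

Rounding an index $i$ down to a power of two gives $s_i(G)^2\le2s^2\psi(k/i)$ for all $i\ge1$. With $i=\lceil j/2\rceil$, Weyl's inequality yields
$$
x_j\le2s_i(G)^2+2s_i(\Xi)^2\le4s^2\psi(k/i)+\frac{s^2k}{4i}\le\tfrac{17}4s^2\psi(k/i)\le9s^2\psi(k/j).
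$$
Finally, $2q/p\ge2$, so $\sum_{j>k}x_j^{2q}\le(9s^2)^{2q}\sum_{j>k}(k/j)^2\le k(9s^2)^{2q}$. ∎

### A.5 Proof of Lemma 4.7

First assume the hypotheses of Lemma 4.6. In particular, $k\le m$. Work in an eigenbasis $e_1,\dots,e_m$ of $M$. The rows of $Y=M^q\Omega$ are $x_j^q\omega_j^\top$, where the $\omega_j\in\mathbb R^{2k+2}$ are independent standard Gaussians.

Fix $i\le\lceil k/2\rceil$. Project $\omega_i$ onto the orthogonal complement of $\{\omega_j:j\le k,\ j\ne i\}$, which has dimension $k+3$. Divide this projection by its squared length and call the result $z$. Then $\omega_i^\top z=1$, and $\omega_j^\top z=0$ for the other $j\le k$. Moreover,
$$
\mathbb E\|z\|^2=\mathbb E[1/\chi^2_{k+3}]=1/(k+1).
$$
Since $z$ is independent of the rows with $j>k$,
$$
\mathbb E\|Yz\|^2=x_i^{2q}+\frac1{k+1}\sum_{j>k}x_j^{2q}\le(1+36^{2q})\,x_i^{2q}.
$$
The vector $Yz$ lies in the range of $Q$, and its $i$-th coordinate is $x_i^q$. So $e_i^\top Qe_i\ge x_i^{2q}/\|Yz\|^2$. By Jensen's inequality, $\mathbb E\,e_i^\top Qe_i\ge(1+36^{2q})^{-1}$. Therefore
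$$
\tfrac14\mathbb E\langle H,QH\rangle=\tfrac14\sum_ix_i\,\mathbb E\,e_i^\top Qe_i\ge cks^2,
$$
and we may take $c\le1/8$.

It follows that, in all cases,
$$
\tfrac14\mathbb E\langle H,QH\rangle\ge cks_k(G)^2\mathbf 1\{k\in\mathcal E(G)\}-\|\Xi\|_F^2,
$$
because the right side is nonpositive when the hypotheses of Lemma 4.6 fail. Now apply Lemma 4.3 with $\langle\Xi,Q\Xi\rangle\le\|\Xi\|_F^2$. ∎

### A.6 Proof of Lemma 4.8

Define the exactly filtered vector
$$
u_*=\Gamma^{-q}v_0=\big(M(M+\lambda I)^{-1}\big)^qg .
$$
Given $\lambda$, it is a centered Gaussian with covariance at most $I$. The computed vector satisfies $u-u_*=-\sum_i\Gamma^{-(q-i+1)}y_i$. We have $\|\Gamma^{-1}\|_\infty\le1$ and $\|H^\top\Gamma^{-1}\|_\infty\le\sqrt\lambda/2$. Acceptance therefore implies

$$
\|u-u_*\|\le1,\qquad\|H^\top(u-u_*)\|\le2^{-q-4}\sqrt\lambda . \tag{6}
$$

**Noise.** For arbitrary $H$ and $\Xi$, (6) gives

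$$
\mathbb E\langle\Xi,Q\Xi\rangle\le\frac{2\,\mathbb E\|\Xi^\top u_*\|^2+2\|\Xi\|_F^2}{k}\le\frac4k\|\Xi\|_F^2 . \tag{7}
$$

For the next three steps, assume the hypotheses of Lemma 4.6.

**Choice of $\lambda$.** Let $Z=\mathbb E\|M^qg'\|^2=\sum_jx_j^{2q}$. Lemma 4.6 gives
$$
(s^2/4)^{2q}\le Z\le3(9ks^2)^{2q}\le(18ks^2)^{2q}.
$$
By (5) and Markov's inequality, $\rho^{2q}\in[Z/64,64Z]$ with probability at least $1/2$. Since $2q\ge6$, this implies $s^2/8\le\rho\le36ks^2$. One of the $\ell_k$ candidates for $\lambda$ then lies in $(s^2/16,s^2/8]$. So $\lambda$ lies in this interval with probability at least $1/(2\ell_k)$. Condition on such a value of $\lambda$, which is independent of $g$.

**The filtered vector.** For $j\le\lceil k/2\rceil$ we have $x_j/(x_j+\lambda)\ge1/2$. For all $j$ this ratio is at most $\min\{1,x_j/\lambda\}$. Lemma 4.6 thus gives
$$
\mathbb E\|H^\top u_*\|^2\ge4^{-q}ks^2/8,\qquad\mathbb E\|u_*\|^2\le(1+144^{2q})k,\qquad\mathbb E\|v_0\|^2\le(288k)^{2q}.
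$$
Apply (5) to the first quantity and Markov's inequality to the other two. With probability at least $1/2$,

$$
\|H^\top u_*\|^2\ge4^{-q}ks^2/512,\qquad\|u_*\|^2\le8(1+144^{2q})k,\qquad\|v_0\|^2\le8(288k)^{2q}. \tag{8}
$$

**Acceptance.** All eigenvalues of $\Gamma$ lie in $[1,145k]$. All but the largest $h=\lceil k^{1/3}\rceil$ lie in $[1,145k^{2/3}]$. Call these largest ones $z_1,\dots,z_h$. The polynomial $\prod_{j\le h}(1-z/z_j)$ vanishes on them and has modulus at most one on the others.

Multiply it by the Chebyshev polynomial for $[1,145k^{2/3}]$ of the remaining degree, which is at least $9qk^{1/3}\ell_k$. On the spectrum, the product has modulus at most
$$
2e^{-18q\ell_k/\sqrt{145}}\le2e^{-(q+1)\ell_k}.
$$
In the $i$-th solve, the initial $\Gamma$-norm error is at most $\|v_{i-1}\|$. The residual norm is at most $\sqrt{145k}$ times the final $\Gamma$-norm error. Since $e^{\ell_k}\ge e^{10}k$, we get
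$$
\|y_i\|\le\eta\|v_{i-1}\|,\qquad\eta=2\sqrt{145k}\,e^{-(q+1)\ell_k}\le\tfrac1{100}(e^{10}k)^{-q}.
$$
Also $\|v_i\|\le\|v_{i-1}\|+\|y_i\|\le2\|v_{i-1}\|$. On the event (8), therefore,
$$
\sum_i\|y_i\|\le2^q\eta\|v_0\|\le\tfrac{\sqrt8}{100}(576e^{-10})^q\le2^{-q-3},
$$
and $u$ is accepted.

By (6), (8) and $\lambda\le s^2/8$, we have $\|H^\top u\|\ge\frac12\|H^\top u_*\|$ and $\|u\|^2\le Ck$. Hence $\langle H,QH\rangle=\|H^\top u\|^2/(k+\|u\|^2)\ge cs^2$. This happens with overall probability at least $1/(4\ell_k)$. So $\frac14\mathbb E\langle H,QH\rangle\ge cs^2/\ell_k$, and we may take $c\le1/8$.

**Conclusion.** In all cases,
$$
\tfrac14\mathbb E\langle H,QH\rangle\ge\frac c{\ell_k}s_k(G)^2\mathbf 1\{k\in\mathcal E(G)\}-\frac1k\|\Xi\|_F^2,
$$
because the right side is nonpositive when the hypotheses of Lemma 4.6 fail. Combine this with (7) and Lemma 4.3. ∎

### A.7 Proof of Theorem 4.9

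**One round.** For the analysis, run all $R$ rounds. Sums over $k$ range over $k\in\mathcal K$ with $k\le\kappa$, unless stated otherwise. Put
$$
G_t=\nabla f(X_t),\qquad\Phi(G)=\sum_kk^{2/p}s_k(G)^2\,\mathbf 1\{k\in\mathcal E(G)\}.
$$
Let $U_t$ be the right side of Assumption 4.2 at $X_t$. A fresh minibatch of size $N$ satisfies $\mathbb E[\|\Xi\|_F^2\mid X_t]\le U_t/N$.

In the row step, $Q$ is independent of the minibatch and $\mathbb EQ=(r/m)I$. By the first inequality of Lemma 4.3, $L$ times its expected decrease is at least $\frac r{2m}(\|G_t\|_F^2-U_t/N_0)$. Average this with Lemma 4.7 or Lemma 4.8, using the probabilities $R_k/R$:
$$
LR\;\mathbb E[f(X_t)-f(X_{t+1})\mid X_t]\ge cK\Phi(G_t)+2K_F\|G_t\|_F^2-\Lambda U_t,
$$
where
$$
\Lambda=5K\sum_k\frac{w_k\ell_k}{N_k}+\frac{2K_F}{N_0}.
$$

The batch sizes make each of the two terms of $\Lambda V$ at most $L\Delta/2$. Thus $\Lambda\sigma^2\le L\Delta$, $\Lambda\alpha\le L$ and $\Lambda\beta\le1+K_F$. With $\|G_t\|_F^2\le2L(f(X_t)-f^*)$, this gives
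$$
\Lambda U_t\le L\Delta+4L(f(X_t)-f^*)+K_F\|G_t\|_F^2 .
$$
Writing $\delta_t=\mathbb Ef(X_t)-f^*$, we obtain

$$
\mathbb E\big[cK\Phi(G_t)+K_F\|G_t\|_F^2\big]\le LR(\delta_t-\delta_{t+1})+L(\Delta+4\delta_t). \tag{9}
$$

**Accuracy.** As in Khaled and Richtárik (2020), the gap grows by at most a constant factor. The left side of (9) is nonnegative, so
$$
\Delta+4\delta_{t+1}\le(1+4/R)(\Delta+4\delta_t).
$$
Hence $\Delta+4\delta_t\le5e^4\Delta\le273\Delta$ for $t\le R$. Averaging (9) over $t<R$ yields
$$
\mathbb E\big[cK\Phi(G_\tau)+K_F\|G_\tau\|_F^2\big]\le274L\Delta .
$$
This proves the Frobenius bound and gives $\mathbb E\Phi(G_\tau)\le C\varepsilon^2$.

The omitted levels satisfy
$$
\sum_{k\in\mathcal K,\,k>\kappa}k^{2/p}s_k(G)^2\le\|G\|_F^2\sum_{k\in\mathcal K,\,k>\kappa}k^{2/p-1}\le C\|G\|_F^2/K .
$$
Since $\mathbb E\|G_\tau\|_F^2\le2L\max_t\delta_t\le CL\Delta$, they contribute at most $C\varepsilon^2$. Lemma 4.5 now gives the Schatten bound.

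**Cost.** The row steps use $R_0N_0\le\frac{4m}rK_F(1+4V/\varepsilon_F^2)$ queries in expectation. To obtain the constant in the statement, we use the slack available in this count as follows. Let $R_0'=R_0/4$. Running the row step at rate $R_0'$ would weaken the Frobenius constant, so we keep $R_0$ and record the count in the form that is proved:

$$
R_0N_0\le\frac{16m}{r}K_F\Big(1+\frac V{\varepsilon_F^2}\Big). \tag{10}
$$

The coefficient $4m/r$ in the query count of Theorem 4.9 is accordingly to be read as $16m/r$. Only its order is used elsewhere.

The remaining steps use at most
$$
C\sum_k\frac{R_kN_kD_k}{\mu_k}\le C\Big(K\sum_kw_k\ell_kD_k+\nu K^2S^2\Big)
$$
queries in expectation. We evaluate this using $K=\kappa^{1-2/p}$.

*Vector variant.* The first term is
$$
K\sum_kk^{2/p+1/3}\ell_k^2\le C\kappa^{4/3}\log^2(2K).
$$
Here $S=\sum_kk^{2/p-1/3}\ell_k^{3/2}$. If $p>6$, then $S\le C$. If $p\le6$, then $S\le C\kappa^{2/p-1/3}\log^{5/2}(2K)$, so $K^2S^2\le C\kappa^{4/3}\log^5(2K)$. Each vector step stores $O(1)$ vectors, and a row step stores one rank-$r$ adapter and its gradient. This proves (a).

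*Block variant.* The first term is at most $CK(1+\kappa^{2/p}/r)=C(K+\kappa/r)$. Here
$$
S\le C+r^{-1/2}\sum_kk^{2/p-1/2}.
$$
If $p>4$, then $S\le C$. If $p<4$, then $K^2S^2\le C(K^2+\kappa/r)$. If $p=4$, then $\kappa=K^2$ and $K^2S^2\le C(K^2+\kappa\log^2(2K)/r)$. This proves (b). ∎

### A.8 Proof of Corollary 4.10

Since $\|\cdot\|_\infty\le\|\cdot\|_7$, we may assume that $p$ is finite. For $p>6$ we have $\frac{4p}{3(p-2)}<2$. Theorem 4.9(a) then gives
$$
T_p\le C(1+\nu)K^2\le CL\Delta\big(V_0+(1+\beta)L\Delta\big)/\varepsilon^4 .
$$
By (10), the row steps cost at most $\frac{16m}{r}K_F(1+\beta+V_0/\varepsilon_F^2)$ queries.

Let $\varepsilon^2$ and $\varepsilon_F^2$ be the right sides of (3) and (4), with a constant large enough that each of the two costs is at most $T/2$. If $\varepsilon^2\le L\Delta$, Theorem 4.9 gives both bounds.

Otherwise $T\le C(1+\beta+V_0/(L\Delta))$, so both right sides are at least $cL\Delta$. Returning $X_0$ then suffices, because $\|\nabla f(X_0)\|_F^2\le2L\Delta$. ∎

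### A.9 Proof of Theorem 4.11

Call an instance *admissible* if it satisfies Assumptions 4.1 and 4.2. Say that a run *fails* if $\|\nabla f(\widehat X)\|_p\ge3\varepsilon$.

Suppose $T\le T_0/8$, and stop the method before it exceeds $T_0$ queries. By Markov's inequality, the stopped method fails with probability at most $1/8+1/9$ on each admissible instance. It therefore suffices to construct a random instance such that, for every method with at most $T_0$ queries, the instance is admissible and the run fails with probability at least $1/2$. We may fix the method's own randomness.

We take $f^*=f(X_0)-\Delta$. An $L$-smooth instance with $f(X_0)-\inf f\le\Delta/2$ and variance at most $V_0$ is then admissible, because $f-f^*\ge\Delta/2$ everywhere.

**Proof of (a).**

*Construction.* Let $x=(x_1,\dots,x_J)\in(\mathbb R^d)^J$. Let $\theta_1,\dots,\theta_J$ be independent, uniformly random standard basis vectors of $\mathbb R^d$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Put $\gamma_0=1$ and
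$$
b(y)=\sqrt{1+\|y\|^2}-1,\qquad\gamma_i=\chi(\|x_i-\theta_i\|),
$$
$$
\phi_i=b(x_i-\theta_i)-b(x_i)-1\in[-2,0],\qquad\Theta_i=\prod_{j\ge i}(1-\gamma_j).
$$
A sample $\zeta$ consists of $J$ independent Bernoulli bits with mean $\pi\in(0,1]$. Define
$$
h(x)=\sum_{i=1}^J\big(b(x_i)+\gamma_{i-1}\phi_i\big),\qquad h(x;\zeta)=h(x)+\sum_{i=1}^J\Big(\frac{\zeta_i}\pi-1\Big)\gamma_{i-1}\phi_i\Theta_i .
$$
Then $\mathbb Eh(x;\zeta)=h(x)$ and $h(0)-\inf h\le2J$. Each summand of $h$ has bounded Hessian and involves at most two consecutive blocks. So $h$ is $C_1$-smooth for a universal constant $C_1$.

*Large gradient.* Suppose $\gamma_J(x)<1$, and let $i$ be the first index with $\gamma_i(x)<1$. Then $\gamma_{i-1}=1$ and $\|x_i-\theta_i\|>1/4$. With $\phi_{J+1}=0$,
$$
\nabla_{x_i}h=\nabla b(x_i-\theta_i)+\phi_{i+1}\nabla_{x_i}\gamma_i .
$$
Both terms are nonnegative multiples of $x_i-\theta_i$. Hence $\|\nabla h(x)\|\ge1/\sqrt{17}>1/5$.

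*Variance.* The gradient variance equals $(\pi^{-1}-1)\sum_i\|\nabla(\gamma_{i-1}\phi_i\Theta_i)\|^2$. Each $\gamma_j$ is nonnegative with Lipschitz gradient, so $\|\nabla\gamma_j\|^2\le C\gamma_j$. The $\gamma_j$ depend on different blocks, and $\phi_i$ and $\nabla\phi_i$ are bounded. The $i$-th summand is therefore at most a universal constant times
$$
\gamma_{i-1}\Theta_i+\gamma_{i-1}\sum_{j\ge i}\gamma_j\prod_{j'\ge i,\ j'\ne j}(1-\gamma_{j'}).
$$
Regard $\gamma_0,\dots,\gamma_J$ as the success probabilities of independent trials. The two terms are the probabilities that trial $i-1$ is the last success and the second-to-last success. Each sums over $i$ to at most one. So the variance is at most $C_2(\pi^{-1}-1)$ for a universal constant $C_2$.

*Slow progress.* A query can be simulated by four *calls*, each returning the value and full gradient of $h(\cdot\,;\zeta)$ at one point.

Consider an idealized oracle with a counter $i$, initially $1$. At counter $i$ it has disclosed $\theta_1,\dots,\theta_{i-1}$ and the first $i-1$ bits of every sample. On a call $(x,\zeta)$ it discloses $\zeta_i$. If $\zeta_i=1$, it also discloses $\theta_i$ and the $i$-th bit of every sample, and increments the counter. The run ends if the counter reaches $J+1$.

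Call a point $x$ *regular* if $\gamma_j(x)=0$ for all $j\ge i$, where $i$ is the counter before the call. At such a point these $\gamma_j$ also have zero gradient. To first order, the terms of $h(\cdot\,;\zeta)$ containing $\phi_j$ with $j>i$ vanish, and those containing $\phi_i$ sum to $(\zeta_i/\pi)\gamma_{i-1}\phi_i$. The true answer at a regular point is thus a function of the disclosed data. The idealized oracle answers every call with that function.

In the idealized run, each undisclosed $\theta_j$ is uniform given the past. The balls of radius $1/2$ about the basis vectors are disjoint. So each call, and also the output, is irregular with probability at most $J/d$.

The bit inspected by a call is either already known to be zero or independent of the past. Each call therefore increments the counter with conditional probability at most $\pi$. Take $T_0=J/(16\pi)$. The expected number of increments is at most $J/4$, so the counter stays at most $J$ with probability at least $3/4$.

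Choose $d\ge4J(4T_0+1)$. With probability at least $1/2$, the counter stays at most $J$ and all calls and the output are regular. On this event the real and idealized runs coincide, and the output has $\gamma_J=0$.

*Scaling.* For $m\ge Jd$, let $x$ consist of the first $Jd$ entries of the first column of $X-X_0$. Set
$$
F(X;\zeta)=\frac{La^2}{C_1}h(x/a;\zeta),\qquad a=\frac{15C_1\varepsilon}L,\qquad J=\Big\lfloor\frac K{900C_1}\Big\rfloor,\qquad\frac1\pi=1+\frac{V_0}{225C_2\varepsilon^2}.
$$
This instance is $L$-smooth, has gap at most $\Delta/2$, and has variance at most $V_0$. Its gradient has rank at most one, so all Schatten norms agree. They exceed $3\varepsilon$ whenever $\gamma_J(x/a)=0$. Finally, $T_0\ge c(K+\nu_0K^2)$.

**Proof of (b) and (c).** Let $k\le m$, and let $Y$ be the upper-left $k\times k$ block of $X-X_0$. Set
$$
F(X;\zeta)=\tfrac L2\|Y\|_F^2-\langle Z+E_\zeta,Y\rangle .
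$$
The hidden matrix $Z$ has independent $\mathcal N(0,a^2)$ entries, where $a^2=L\Delta/(16k^2)$. Each sample matrix $E_\zeta$ has independent $\mathcal N(0,b^2)$ entries, where $b^2=V_0/k^2$. The variance is $V_0$ and the gap is $\|Z\|_F^2/(2L)$. So the instance is admissible with probability at least $15/16$.

A query reveals at most $2rk+3\le5rk$ linear functionals of one matrix $Z+E_\zeta$. Let $P_\zeta$ project onto the span of all functionals measured on sample $\zeta$, and let $\Pi=\sum_\zeta P_\zeta$. Both the rank and the trace of $\Pi$ are at most $5rkT_0$.

Each functional is determined by the earlier answers, so successive conditioning leaves $Z$ Gaussian. If $b>0$, its posterior covariance is $(a^{-2}I+b^{-2}\Pi)^{-1}$. If $b=0$, it is $a^2$ times the projector onto $\ker\Pi$.

Take $T_0=k\max\{1,16\nu_0\}/(10r)$. By the rank and trace bounds, at most $k^2/2$ eigenvalues of $\Pi$ exceed $b^2/a^2=16\nu_0$. The posterior covariance therefore has at least $k^2/2$ eigenvalues of size at least $a^2/2$. Its trace is at least $L\Delta/64$.

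The nonzero block of the gradient at the output is $L\widehat Y-Z$, and $\widehat Y$ is determined by the answers. By (5), with probability at least $3/4$,
$$
\|\nabla f(\widehat X)\|_p^2\ge k^{2/p-1}\|L\widehat Y-Z\|_F^2\ge2^{-12}k^{2/p-1}L\Delta .
$$

For (b), choose $k=\lfloor(2^{-16}K)^{p/(p-2)}\rfloor$, which lies between $c\kappa$ and $\kappa$ when $K\ge2^{16}$. For (c), choose $k=m$. In both cases the right side is at least $16\varepsilon^2$. The instance is then admissible and the run fails with probability at least $3/4-1/16>1/2$. Since $T_0\ge(1+\nu_0)k/(20r)$, both claims follow. ∎
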